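# Exact Penalty Functions: the Norms that Exclude Infeasible Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalty functions $f+\rho\|h,g^+\|$ of a nonlinear programming problem with $C^1$ data. For monotonic norms it is known that, near a feasible point satisfying the Mangasarian–Fromovitz condition, all stationary points are feasible when $\rho$ is large. We determine all the norms with this property, under three constraint qualifications. Under relaxed constant rank, every norm has it. Under the Mangasarian–Fromovitz condition, it is equivalent to a sign condition on the subgradients of the norm. Under a local error bound, it is equivalent to the convexity of $(u,v)\mapsto\|u,v^+\|$. The three classes are distinct when there are at least one equality and two inequalities. We also characterize the constraints for which every norm has the property. For a single matrix inequality under Robinson's condition, a norm has the property if and only if it is increasing on the positive semidefinite cone and orthogonally invariant on the singular matrices of that cone.

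**Mathematics Subject Classification:** 90C30, 90C22, 49J52

**Keywords:** Exact penalty function, monotonic norm, constraint qualification, infeasible stationary point, semidefinite programming.

## 1 Introduction

Exact penalty methods solve the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^{m_1}$ and $g:\mathbb R^n\to\mathbb R^{m_2}$ are of class $C^1$, through an unconstrained problem with a finite parameter $\rho>0$. Han and Mangasarian [10] proposed the functions

$$P(x,\rho)=f(x)+\rho\,\|h(x),g^+(x)\|, \tag{2}$$

where $\|\cdot\|$ is an arbitrary norm in $\mathbb R^{m_1+m_2}$ and $g_j^+=\max\{0,g_j\}$. All such norms are equivalent, so the norm has no influence on whether a solution of (1) is a local minimizer of $P$ for large $\rho$.

An algorithm, however, returns stationary points of $P$, and one needs these to be feasible. Di Pillo and Grippo [7] studied this question for the $\ell_p$ norms. Janesch [12, Theorems 2.8 and 2.9] proved that, near a feasible point satisfying the Mangasarian–Fromovitz condition and for large $\rho$, the stationary points of $P$ are feasible and its local minimizers solve (1) locally. These are the only two theorems of [12] that restrict the norm. They require it to be monotonic, that is, $|z_i|\le|z_i'|$ for all $i$ must imply $\|z\|\le\|z'\|$. This excludes, for instance, every norm $(z^TQz)^{1/2}$ with $Q$ not diagonal.

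Other work either takes a convex function of the constraint values, such as a distance to a convex set (Burke [5]), uses distances to more general sets (Mohammadi [14]), or assumes a uniform rate of descent for the penalty term (Dolgopolik [8, 9]). Abbasov [1] verifies the last assumption for the maximum norm under the Mangasarian–Fromovitz condition. To our knowledge, it has not been asked which norms can be used in (2).

The aim of this paper is to answer that question. In Section 2, Example 2.1 shows that the restriction in [12] cannot simply be removed. Theorem 2.3 characterizes the constraints for which every norm can be used, and Corollary 2.4 shows that relaxed constant rank is enough. The main result is Theorem 3.6, in Section 3. It gives the exact class of norms under the Mangasarian–Fromovitz condition, and the exact class under a local error bound. The first class contains norms for which the penalty term is not a convex function of the constraint values, and Proposition 3.2 describes their shape. In Section 4, Theorem 4.2 answers the question for one matrix inequality. There the norm is forced to be orthogonally invariant on the boundary of the semidefinite cone, although not in its interior.

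## 2 Infeasible stationary points

We first fix notation. Put $m=m_1+m_2$ and $G=(h,g)$, with Jacobian $G'$. Vectors of $\mathbb R^m$ are written $z=(u,v)$ or $y=(\alpha,\beta)$, with $u,\alpha\in\mathbb R^{m_1}$. Inequalities between vectors are componentwise. The symbol $e_j$ denotes the $j$th unit vector of $\mathbb R^{m_2}$, and also $(0,e_j)$. Let

$$z^+=(u,v^+),\qquad \phi(z)=\|z^+\|,$$

so that $P=f+\rho\,\phi\circ G$. We write $|\cdot|$ for the Euclidean norm and fix $a,b>0$ with $a|z|\le\|z\|\le b|z|$. Then $\phi$ is Lipschitz with constant $b$.

The feasible set is $\mathcal F$, and $J(x)=\{j\mid g_j(x)=0\}$. A point $x$ is *stationary* for $P(\cdot,\rho)$ if the lower directional derivative $DP(x,\rho;d)$ is nonnegative for all $d$.

Given the constraints and $x^*\in\mathcal F$, we call the norm **safe at $x^*$** if, for every $f\in C^1$, there are a neighborhood $U$ of $x^*$ and $\bar\rho>0$ such that every stationary point of $P(\cdot,\rho)$ in $U$ is feasible whenever $\rho\ge\bar\rho$. The norm is **safe under** a constraint qualification if it is safe at $x^*$ for all $n$, $h$, $g$ and $x^*$ satisfying that qualification.

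A **trap** at $x^*$ consists of an objective $f\in C^1$, numbers $\rho_k\to\infty$, and infeasible local minimizers $x^k\to x^*$ of $P(\cdot,\rho_k)$. Each time we prove that a norm is not safe, we produce a trap. A feasible local minimizer of $P$ is a local minimizer of (1). Our characterizations therefore apply to both Theorem 2.8 and Theorem 2.9 of [12].

To state the constraint qualifications, let

$$A(x^*)=\{(\alpha,\beta)\mid G'(x^*)^T(\alpha,\beta)=0,\ \beta\ge0,\ \beta_j=0\text{ for }j\notin J(x^*)\},$$

and let $J_-$ be the set of $j$ such that $\beta_j>0$ for some $(\alpha,\beta)\in A(x^*)$.

- **(RCR)** Relaxed constant rank [13]: for every $I\subseteq J(x^*)$, the Jacobian of $(h,g_I)$ has constant rank near $x^*$.
- **(MF)** Mangasarian–Fromovitz condition, in dual form: $A(x^*)=\{0\}$.
- **(CRSC)** Constant rank of the subspace component [2]: the Jacobian of $(h,g_{J_-})$ has constant rank near $x^*$.
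- **(EB)** Local error bound: $\operatorname{dist}(x,\mathcal F)\le\tau|G(x)^+|$ near $x^*$, for some $\tau>0$.

Condition (RCR) holds for linear constraints, and also when the active gradients are linearly independent. Each of (RCR) and (MF) implies (CRSC).

**Example 2.1.** Minimize $-t$ subject to $s+t^2\le0$ and $5s\le0$. This problem is convex, and (MF) holds at the origin. Take the norm given by

$$\|z\|^2=z_1^2-z_1z_2+z_2^2=\tfrac1{28}\left[(5z_1-z_2)^2+3(z_1-3z_2)^2\right].$$

For $s>0$ we have $P=-t+\rho\,\big[(25t^4+3(t^2-14s)^2)/28\big]^{1/2}$. Hence $(s,t)=\big(1/(50\rho^2),\sqrt7/(5\rho)\big)$ is an infeasible local minimizer for every $\rho>0$. It tends to the origin as $\rho\to\infty$.

We now look for the constraints that admit every norm. We will use the following consequence of the rank theorem.

**Proposition 2.2.** *Let $H$ be a $C^1$ map with $H(x^*)=0$ whose Jacobian has constant rank near $x^*$. If $x^k\to x^*$ and $H(x^k)/|H(x^k)|\to\zeta$, then $\zeta$ belongs to the range of $H'(x^*)$.*

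**Proof.** The image of a suitable neighborhood of $x^*$ is a $C^1$ submanifold through $0$, whose tangent space at $0$ is the range of $H'(x^*)$. The vector $\zeta$ is tangent to this submanifold at $0$. □

Let $S(x)=\{j\mid g_j(x)>0\}$, and consider the following condition.

**(R)** Whenever $x^k\to x^*$ is a sequence of infeasible points with $S(x^k)=S$ and $J(x^k)=J$ independent of $k$, and $G(x^k)^+/|G(x^k)^+|\to\zeta=(\xi,\eta)$, there exists $d$ with

$$h'(x^*)d=-\xi,\qquad \nabla g_j(x^*)^Td=-\eta_j\ \ (j\in S),\qquad \nabla g_j(x^*)^Td\le0\ \ (j\in J). \tag{3}$$

Thus (R) asks for a direction that shrinks all violations in the same proportion. Its dual form, which appears in the next proof, resembles the pseudonormality condition of Bertsekas and Ozdaglar [3]. The difference is that multipliers of violated inequalities may be negative here.

**Theorem 2.3.** *Let $x^*\in\mathcal F$. If (R) holds, then every norm is safe at $x^*$. If (R) fails, then some norm has a trap at $x^*$.*

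**Proof.** Assume (R), and suppose that $x^k\to x^*$ are infeasible stationary points of $P(\cdot,\rho_k)$ with $\rho_k\to\infty$. Passing to a subsequence, we may assume that $S(x^k)$ and $J(x^k)$ are constant and that $\zeta^k=G(x^k)^+/|G(x^k)^+|\to\zeta$.

Take $d$ as in (3) and put $w=G'(x^*)d$. For fixed $k$ and small $t>0$ we have $(G(x^k)+tw)^+=G(x^k)^+-t\zeta$. Hence

$$\phi(G(x^k)+tw)\le\phi(G(x^k))-t\|\zeta^k\|+tb|\zeta^k-\zeta|.$$

It follows that

$$DP(x^k,\rho_k;d)\le\nabla f(x^k)^Td+\rho_k\big(-a+b|\zeta^k-\zeta|+b|G'(x^k)d-w|\big).$$

The right side is negative for large $k$, a contradiction.

Now suppose that (3) has no solution for some sequence $x^k$ as in (R). By Farkas' lemma there is $y=(\alpha,\beta)$ with

$$G'(x^*)^Ty=0,\qquad \beta_j\ge0\ \ (j\in J),\qquad\beta_j=0\ \ (j\notin S\cup J),\qquad y^T\zeta=2.$$

Take the norm $\|z\|=\max\{|y^Tz|,|z|\}$ and put $\ell=y^TG$. For large $k$ we have $\phi(G(x^k))=\ell(x^k)$. For $x$ near $x^k$ we have $\phi(G(x))\ge y^TG(x)^+\ge\ell(x)$.

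Let $r_k=|x^k-x^*|/4$, and pass to a subsequence with $r_{k+1}\le r_k/2$. The closed balls $B_k$ with center $x^k$ and radius $r_k$ are then disjoint. Since $\nabla\ell(x^*)=0$, the numbers $\varepsilon_k=\max_{B_k}|\nabla\ell|$ tend to zero. Put $\rho_k=(\varepsilon_k+1/k)^{-1/2}$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$, equal to $1$ near $0$ and supported in the open unit ball, and define

$$f(x)=-\sum_k\rho_k\,\chi\Big(\frac{x-x^k}{r_k}\Big)\big(\ell(x)-\ell(x^k)\big).$$

On $B_k$ we have $|f|\le\rho_k\varepsilon_kr_k$ and $|\nabla f|\le(1+\max|\nabla\chi|)\rho_k\varepsilon_k$. As $\rho_k\varepsilon_k\to0$, the function $f$ is $C^1$, with $\nabla f(x^*)=0$. Near $x^k$,

$$P(x,\rho_k)\ge-\rho_k(\ell(x)-\ell(x^k))+\rho_k\ell(x)=P(x^k,\rho_k).$$

Since $\rho_k\to\infty$, this is a trap. □

**Corollary 2.4.** *Every norm is safe under (RCR).*

**Proof.** Take a sequence as in (R). The indices in $S\cup J$ are active at $x^*$. Proposition 2.2, applied to $H=(h,g_{S\cup J})$, gives a solution of (3) with equalities throughout. □

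Condition (R) is strictly weaker than (RCR), as $g(x)=(x_1,\,x_1+x_1x_2)$ at $x^*=0$ shows. By Example 2.1, it does not follow from (MF).

## 3 The safe norms

In this section the norm is fixed and the constraints vary. Write $\partial\|z\|$ for the subdifferential of the norm at $z$, and put $F_u(v)=\|u,v\|$. The subgradients of $F_u$ at $v$ are the second components of the elements of $\partial\|u,v\|$ [15, Theorem 23.9]. The condition that governs safety under (MF) is the following.

**(S)** If $v>0$ and $(\alpha,\beta)\in\partial\|u,v\|$, then $\beta\ge0$ or $\beta\le0$.

We prepare the main theorem with five propositions. The first is elementary and shows that (S) holds when $\phi$ is convex, in particular for monotonic norms.

**Proposition 3.1.** *The following are equivalent:*

*(i) $\phi$ is convex;*

*(ii) every $F_u$ is nondecreasing on $\mathbb R^{m_2}_+$;*

*(iii) $\beta\ge0$ whenever $v>0$ and $(\alpha,\beta)\in\partial\|u,v\|$.*

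**Proof.** As $\phi$ is positively homogeneous, it is convex if and only if it is subadditive. If it is subadditive and $0\le v\le v'$, then $\phi(u,v)\le\phi(u,v')+\phi(0,v-v')=\phi(u,v')$. Conversely, (ii) gives $\phi(z+z')\le\|z^++z'^+\|\le\phi(z)+\phi(z')$. The equivalence of (ii) and (iii) follows from the subgradient inequality and continuity. □

**Proposition 3.2.** *Condition (S) holds if and only if, for each $u$, one of the following is true:*

*(A) $F_u$ is nondecreasing on $\mathbb R^{m_2}_+$;*

*(B) there are $t_1,\dots,t_{m_2}>0$ such that $F_u$ attains its minimum over $\mathbb R_+^{m_2}$ at each point $t_je_j$, and $F_u$ is nondecreasing on $\{v\ge0\mid\sigma(v)\ge1\}$, where $\sigma(v)=\sum_jv_j/t_j$.*

**Proof.** Write $F=F_u$. Let $v>0$ and $\beta\in\partial F(v)$. In case (A), and in case (B) with $\sigma(v)>1$, we have $\beta\ge0$.

In case (B) with $\sigma(v)\le1$, the inequality $F(t_je_j)\le F(v)$ gives $\beta_jt_j\le\beta^Tv$ for all $j$. Multiplying by $v_j/t_j$ and adding, we obtain $\beta^Tv\le\sigma(v)\beta^Tv$. If $\sigma(v)<1$, then $\beta^Tv\le0$, and so $\beta\le0$. If $\sigma(v)=1$, then $\beta_jt_j=\beta^Tv$ for all $j$, so the $\beta_j$ have a common sign. Thus (S) holds.

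Conversely, assume (S) and suppose that (A) fails for $u$. Then $F$ has a nonzero subgradient $\bar\beta\le0$ at some $\bar v>0$. Let $M$ be the compact convex set of minimizers of $F$ over $\mathbb R^{m_2}_+$, and let $V=\{v>0\mid v\notin M\}$.

For $v\in V$, the convex set $\partial F(v)$ does not contain $0$. By (S), it lies either in $\mathbb R_+^{m_2}\setminus\{0\}$ or in $\mathbb R_-^{m_2}\setminus\{0\}$. This splits $V$ into disjoint sets $V_+$ and $V_-$. Both are open, because $\partial F$ is locally bounded and has closed graph.

For $0\le v<\bar v$ we have $F(v)\ge F(\bar v)+\bar\beta^T(v-\bar v)>F(\bar v)$. Hence $0\notin M$, and the box $\{0<v<\bar v\}$ lies in $V$. Since $F(\bar v/2)>F(\bar v)$, the point $\bar v/2$ belongs to $V_-$. By connectedness, so does the whole box.

Every ray $\{sv\mid s>0\}$ with $v>0$ therefore starts in $V_-$. Its distant points satisfy $F(sv)>F(0)$, so they belong to $V_+$. The ray must then meet $M$. Letting $v\to e_j$ and using compactness, we find $t_je_j\in M$, with $t_j>0$ because $0\notin M$.

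Finally, let $v>0$, $\sigma(v)>1$ and $\beta\in\partial F(v)$. The point $v/\sigma(v)$ is a convex combination of the $t_je_j$, so it lies in $M$. The subgradient inequality gives $\beta^Tv\ge0$, and (S) gives $\beta\ge0$. By continuity, (B) follows. □

Since $\phi$ may be nonconvex, we use its limiting subdifferential $\partial\phi$ [16, Definition 8.3]. A vector $y$ is a *regular subgradient* at $z$ if $\phi(z+w)\ge\phi(z)+y^Tw+o(|w|)$. The set $\partial\phi(z)$ consists of the limits of regular subgradients at points tending to $z$.

At a stationary point, $0$ is a regular subgradient of the locally Lipschitz function $P(\cdot,\rho)$. The chain rule for a Lipschitz function of a $C^1$ map [16, Theorem 10.6 and Exercise 8.8] then gives

$$\nabla f(x)+\rho\,G'(x)^Ty=0\quad\text{for some }y\in\partial\phi(G(x)). \tag{4}$$

**Proposition 3.3.** *Let $z=(u,v)$ and $y=(\alpha,\beta)\in\partial\phi(z)$. Then:*

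*(i) $|y|\le b$, $\ \beta_j=0$ if $v_j<0$, and $y^Tz^+=\phi(z)$;*

*(ii) if $\phi$ is convex, then $\beta\ge0$;*

*(iii) if (S) holds, then $\beta\ge0$ or $\beta\le0$.*

**Proof.** All the conclusions pass to limits, so we may assume that $y$ is regular.

Part (i) holds because $\phi$ is $b$-Lipschitz, is locally independent of $v_j$ when $v_j<0$, and is positively homogeneous. Part (ii) holds because $\phi(z-te_j)\le\phi(z)$ for $t>0$, by Proposition 3.1.

To prove (iii), suppose that $\beta_i<0<\beta_j$. By (i), $v_j\ge0$. Also $v_i>0$, since otherwise $\phi(z-te_i)=\phi(z)$ for $t>0$, which forces $\beta_i\ge0$.

Let $D=\{se_i+te_j\mid s\in\mathbb R,\ t\ge0\}$. For small $w\in D$ we have $(z+w)^+=z^++w$. The regular subgradient inequality and the convexity of the norm then give

$$\|z^++w\|\ge\|z^+\|+y^Tw\quad\text{for all }w\in D. \tag{5}$$

Put $e=\sum_le_l$. For $\varepsilon>0$, let $w_\varepsilon=s_\varepsilon e_i+t_\varepsilon e_j$ minimize

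$$\|z^++\varepsilon e+w\|-y^Tw+|w|^2$$

over $D$. Comparing with $w=0$ and using (5), we obtain $|w_\varepsilon|^2\le2\varepsilon\|e\|$. So, for small $\varepsilon$, all inequality components of $z_\varepsilon=z^++\varepsilon e+w_\varepsilon$ are positive.

The optimality condition for $w_\varepsilon$ provides $(\alpha',\beta')\in\partial\|z_\varepsilon\|$ with $\beta_i'=\beta_i-2s_\varepsilon$ and $\beta_j'\ge\beta_j-2t_\varepsilon$. For small $\varepsilon$ this gives $\beta'_i<0<\beta'_j$, contrary to (S). □

**Proposition 3.4.** *Suppose that the norm is not safe at $x^*\in\mathcal F$. Then there are infeasible points $x^k\to x^*$ and vectors $y^k\in\partial\phi(G(x^k))$, converging to some $y=(\alpha,\beta)$, such that*

$$G'(x^*)^Ty=0,\qquad\beta_j=0\ \ (j\notin J(x^*)),\qquad y^TG(x^k)\ge\tfrac a2|G(x^k)^+|>0. \tag{6}$$

**Proof.** Take an objective $f$ and infeasible stationary points $x^k\to x^*$ for parameters $\rho_k\to\infty$. Let $y^k$ be given by (4). We may assume that $y^k\to y$ and that the set $\{j\mid g_j(x^k)<0\}$ does not depend on $k$.

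Dividing (4) by $\rho_k$ gives $G'(x^*)^Ty=0$ in the limit. By Proposition 3.3(i), $\beta$ vanishes on the above set, which contains every $j\notin J(x^*)$. Hence

$$y^TG(x^k)=y^TG(x^k)^+\ge\phi(G(x^k))-|y-y^k|\,|G(x^k)^+|.$$

This gives (6) after discarding finitely many terms. □

The last proposition turns a single subgradient of the norm into a trap.

**Proposition 3.5.** *Let $z=(u,v)$ with $v>0$, and let $y=(\alpha,\beta)\in\partial\|z\|$ with $\beta_i<0$ for some $i$. Then there is a problem (1) that satisfies (EB) and has a trap at $x^*=0$, and whose data are linear except for one quadratic inequality. If also $\beta_j>0$ for some $j$, the problem can be chosen convex and satisfying (MF).*

**Proof.** We may assume $\|z\|=1$. Then $y^Tz=1$, and $y^Tz'\le\|z'\|$ for all $z'$. Put $c=e_j/\beta_j$ if some $\beta_j>0$, and $c=e_i/\beta_i$ otherwise. In both cases $y^Tc=1$.

Let $L=\{w\in\mathbb R^m\mid y^Tw=0\}$. For $x=(w,t)\in L\times\mathbb R$, define

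$$f(w,t)=-t,\qquad G(w,t)=w+t^2c.$$

Put $t_\rho=1/(2\rho)$ and $x_\rho=(t_\rho^2(z-c),t_\rho)$. Then $G(x_\rho)=t_\rho^2z$. So $x_\rho$ is infeasible, and $G^+=G$ near it. For $x$ near $x_\rho$,

$$P(x,\rho)\ge-t+\rho\,y^TG(w,t)=-t+\rho t^2\ge-\frac1{4\rho}=P(x_\rho,\rho).$$

Since $x_\rho\to0$ as $\rho\to\infty$, we have a trap.

For fixed $t$, the constraints form a linear system in $w\in L$ whose matrix does not depend on $t$. This system has the solution $w=t^2(e_i/\beta_i-c)$. By Hoffman's theorem [11], the distance to the solution set of a consistent linear system is at most a constant times the residual, and the constant depends only on the matrix. This proves (EB).

If $\beta_j>0$, the problem is convex. The range of $G'(0)$ is $L$, so every element of $A(0)$ is a multiple of $y$. As $\beta$ has components of both signs, $A(0)=\{0\}$. □

**Theorem 3.6.** *Let $\|\cdot\|$ be a norm in $\mathbb R^{m_1+m_2}$.*

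*(i) The norm is safe under (MF) if and only if it satisfies (S), or equivalently the alternative of Proposition 3.2. In that case it is also safe under (CRSC). Otherwise it has a trap in a convex problem that satisfies (MF).*

*(ii) The norm is safe under (EB) if and only if $\phi$ is convex. Otherwise it has a trap in a problem that satisfies (EB).*

**Proof.** The traps are given by Proposition 3.5, together with Proposition 3.1 in the case of (ii). It remains to prove safety. Suppose that the norm is not safe at $x^*$, and take $x^k$ and $y$ from Proposition 3.4.

(i) Assume (S) and (CRSC). By Proposition 3.3(iii), either $y$ or $-y$ belongs to $A(x^*)$. Hence $\beta_j=0$ for $j\notin J_-$. Let $H=(h,g_{J_-})$, and let $y_H$ be the corresponding part of $y$. By (6),

$$y_H^TH(x^k)\ge\tfrac a2|G(x^k)^+|\ge\tfrac a2|H(x^k)^+|,$$

and in particular $H(x^k)\ne0$. Let $\zeta$ be a limit point of $H(x^k)/|H(x^k)|$. By Proposition 2.2, $\zeta$ lies in the range of $H'(x^*)$. Therefore

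$$0=y_H^T\zeta\ge\tfrac a2|\zeta^+|.$$

So the equality components of $\zeta$ vanish, and its other components are nonpositive.

By adding elements of $A(x^*)$, we obtain $\bar y=(\bar\alpha,\bar\beta)\in A(x^*)$ with $\bar\beta_j>0$ exactly for $j\in J_-$. Again $\bar y_H^T\zeta=0$, and this forces $\zeta=0$. But $|\zeta|=1$, a contradiction.

(ii) Assume that $\phi$ is convex and (EB) holds. By Proposition 3.3(ii), $\beta\ge0$. Thus $\ell=y^TG$ is nonpositive on $\mathcal F$, and $\nabla\ell(x^*)=0$. Let $p^k$ be a point of $\mathcal F$ nearest to $x^k$, so that $p^k\to x^*$. The mean value theorem and (EB) give

$$\ell(x^k)\le\ell(x^k)-\ell(p^k)=o(|x^k-p^k|)=o(|G(x^k)^+|).$$

This contradicts (6). □

The sufficiency in (ii) is a form of the known link between error bounds and descent rates for convex composite functions (compare [17]). We included its proof for completeness.

**Corollary 3.7.** *Suppose that $m_1=0$, or that $m_2\ge2$ and the norm is strictly convex. Then the norm is safe under (MF) if and only if $\phi$ is convex.*

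*In particular, let $m_2\ge2$ and let $Q$ be positive definite. Then $(z^TQz)^{1/2}$ is safe under (MF) if and only if the block of $Q$ coupling $u$ with $v$ is zero and the block belonging to $v$ has no negative entry.*

**Proof.** Case (B) of Proposition 3.2 cannot occur. If $m_1=0$, the only minimizer is $v=0$. If $m_2\ge2$, case (B) makes the norm constant on a segment, which strict convexity forbids.

For $(z^TQz)^{1/2}$, Proposition 3.1(iii) requires that the inequality components of $Q(u,v)$ be nonnegative for all $u$ and all $v>0$. This is the stated condition on $Q$. □

**Example 3.8.** Let $m_1\ge1$, $m_2\ge2$, and

$$\|u,v\|=\max\Big\{\|u\|_\infty,\ \|v\|_1,\ 2\Big|u_1-\sum_jv_j\Big|\Big\}.$$

For $v>0$ this norm depends on $v$ only through $\sum_jv_j$. All $\beta_j$ are therefore equal, and (S) holds. For $u=(1,0,\dots,0)$ we have $F_u(0)=2>1=F_u(e_1)$, so $\phi$ is not convex. The norm is thus safe under (MF) but not under (EB). Together with Corollaries 2.4 and 3.7, this shows that (RCR), (MF) and (EB) determine three different classes of norms.

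**Remark 3.9.** When (S) fails, the trap can also be placed at a solution of a convex problem with $C^\infty$ data that satisfies (MF). Keep the notation of Proposition 3.5, with $\beta_i<0<\beta_j$, and let $p=e_j/\beta_j-e_i/\beta_i\in L$. Put $\omega(t)=e^{-1/t^2}(2+\sin t^{-3})$, with $\omega(0)=0$, and take $2\gamma\ge\sup|\omega''|$. Define

$$f(w,t)=t^2,\qquad G(w,t)=w+\gamma t^2p+\omega(t)c.$$

This problem is convex and satisfies (MF) at the origin, which is a global minimizer of (1) and of every $P(\cdot,\rho)$.

As before, each local minimizer $t\ne0$ of $t^2+\rho\,\omega(t)$ gives an infeasible local minimizer of $P(\cdot,\rho)$, with $w=\omega(t)(z-c)-\gamma t^2p$. Every interval $(0,\delta)$ contains points $t_1<t_2<t_3$ with $\omega(t_2)<\min\{\omega(t_1),\omega(t_3)\}$. It therefore contains such a minimizer for all large $\rho$.

## 4 A matrix inequality constraint

Let $\mathbb S^r$ be the space of real symmetric matrices of order $r\ge2$, and let $\|\cdot\|$ be any norm in it. Let $X^+$ be the matrix obtained from $X$ by replacing its negative eigenvalues with zero, and put $\phi(X)=\|X^+\|$. For $C^1$ data we consider

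$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\preceq0,$$

with $P=f+\rho\,\phi\circ G$. The function $\phi$ is Lipschitz, since $X\mapsto X^+$ is a Euclidean projection. Safety and traps are defined as in Section 2. The counterpart of (MF) is Robinson's condition, which asks that $G(x^*)+G'(x^*)d\prec0$ for some $d$.

For the usual unitarily invariant norms, the convexity of $\phi$ follows from Davis's theorem [6]. The next proposition shows how much invariance is necessary.

**Proposition 4.1.** *The following are equivalent:*

*(i) $\phi$ is convex;*

*(ii) $X\preceq Y$ implies $\phi(X)\le\phi(Y)$;*

*(iii) $\|X\|\le\|Y\|$ whenever $0\preceq X\preceq Y$, and $\|QXQ^T\|=\|X\|$ for every singular $X\succeq0$ and every orthogonal $Q$.*

**Proof.** If (i) holds and $X\preceq Y$, then $\phi(X)\le\phi(Y)+\phi(X-Y)=\phi(Y)$. If (ii) holds, then $\phi(X+Y)\le\|X^++Y^+\|\le\phi(X)+\phi(Y)$. So (i) and (ii) are equivalent.

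Assume (iii) and let $X\preceq Y$. If $X\succeq0$, then $\phi(X)\le\phi(Y)$ directly. Otherwise $X^+$ is singular. By Weyl's monotonicity theorem [4], the ordered eigenvalues of $X^+$ do not exceed those of $Y^+$. Hence $QX^+Q^T\preceq Y^+$ for some orthogonal $Q$, and $\phi(X)=\|QX^+Q^T\|\le\phi(Y)$. This proves (ii).

Now assume (i) and (ii). Only the invariance in (iii) needs proof. Let $X\succeq0$, let $q$ be a unit vector with $Xq=0$, and let $p$ be a unit vector orthogonal to $q$. Put

$$\Omega=pq^T-qp^T,\qquad R_\theta=e^{\theta\Omega},\qquad Z_\theta=R_\theta(X-qq^T)R_\theta^T.$$

Then $Z_\theta^+=R_\theta XR_\theta^T$. With $p_\theta=R_\theta p$ and $q_\theta=R_\theta q$, we have $Z_\theta q_\theta=-q_\theta$ and $\Omega=p_\theta q_\theta^T-q_\theta p_\theta^T$. Therefore

$$\dot Z_\theta=\Omega Z_\theta-Z_\theta\Omega=c_\theta q_\theta^T+q_\theta c_\theta^T,\qquad\text{where }c_\theta=-(I+Z_\theta)p_\theta.$$

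Let $W\in\partial\phi(Z_\theta)$. By (ii), $W\succeq0$. The value $\phi(Z_\theta+sq_\theta q_\theta^T)$ is constant for $|s|<1$, so $q_\theta^TWq_\theta=0$. Hence $Wq_\theta=0$, and $\operatorname{tr}(W\dot Z_\theta)=0$. This holds for every subgradient $W$, so $\theta\mapsto\phi(Z_\theta)$ has derivative zero. We conclude that

$$\|R_\theta XR_\theta^T\|=\|X\|\quad\text{for all }\theta. \tag{7}$$

For $\theta=\pi$ we have $R_\pi=(I-2pp^T)(I-2qq^T)$, and the second factor leaves $X$ unchanged. So the reflection $I-2pp^T$ preserves $\|X\|$, and it keeps $q$ in the kernel. These reflections generate the group of orthogonal matrices that fix $q$. Hence $\|Q_0XQ_0^T\|=\|X\|$ for every $Q_0$ in that group.

Given any orthogonal $Q$, choose $p$ and $\theta$ with $R_\theta q=Qq$. Then $Q=R_\theta Q_0$ with $Q_0q=q$. Applying (7) to $Q_0XQ_0^T$ gives $\|QXQ^T\|=\|X\|$. □

**Theorem 4.2.** *A norm in $\mathbb S^r$, $r\ge2$, is safe under Robinson's condition if and only if it satisfies condition (iii) of Proposition 4.1. Otherwise it has a trap in a convex problem with two variables that satisfies Robinson's condition.*

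**Proof.** We use the equivalent condition (ii) of Proposition 4.1. Suppose first that it holds. Robinson's condition gives $d$ and $\varepsilon>0$ such that $G(x)+G'(x)d\preceq-\varepsilon I$ for all $x$ near $x^*$. Let such an $x$ be infeasible, and let $\lambda>0$ be the largest eigenvalue of $G(x)$. For small $t>0$,

$$G(x)+tG'(x)d\preceq(1-t)G(x)-t\varepsilon I\preceq(1-t\varepsilon/\lambda)\,G(x)^+.$$

By equivalence of norms, $\|G(x)^+\|\ge a\lambda$ for a constant $a>0$. Hence $DP(x,\rho;d)\le\nabla f(x)^Td-\rho\varepsilon a$. This is negative for large $\rho$, uniformly for $x$ near $x^*$, so the norm is safe.

Suppose now that (ii) fails. By continuity there are $X$ and $E\succ0$ with $\phi(X)>\phi(X+E)$. Put $\psi(s)=\phi(X+sE)$. Since $X$ has a positive eigenvalue, $\psi$ is positive on $[0,\infty)$, and it tends to infinity. As $\psi(0)>\psi(1)$, its minimum $\psi_0>0$ over $[0,\infty)$ is attained at some $s_0>0$.

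Choose $\gamma$ with $B=X+\gamma E\succeq0$, and define

$$f(s,t)=-t,\qquad G(s,t)=sE+t^2B.$$

This problem is convex, and Robinson's condition holds at the origin with $d=(-1,0)$. For $t\neq0$ we have $P=-t+\rho t^2\psi(\gamma+s/t^2)$. Thus the point with $t=1/(2\rho\psi_0)$ and $s=(s_0-\gamma)t^2$ is an infeasible local minimizer. It tends to the origin as $\rho\to\infty$. □

**Example 4.3.** The entrywise $\ell_p$ norms, $1\le p\le\infty$, are monotonic in the sense of [12]. They satisfy $\|qq^T\|=\|q\|_p^2$, which is constant on the Euclidean unit sphere only for $p=2$. Hence the Frobenius norm is the only safe one among them.

A safe norm need not be invariant on the whole cone. Let $D\succ0$ be a matrix, not a multiple of $I$, whose $r-1$ largest eigenvalues add up to $1$. Put

$$\|X\|=\max\{\|X\|_{\rm op},|\operatorname{tr}(DX)|\}.$$

This norm is increasing on the positive semidefinite cone. On the singular matrices of the cone it equals the spectral norm $\|X\|_{\rm op}$, because there $\operatorname{tr}(DX)\le\|X\|_{\rm op}$. It is therefore safe. Near $I$ it equals $\operatorname{tr}(DX)$, which is not orthogonally invariant.

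In summary, the exactness of (2) does not depend on the norm, while the feasibility of its stationary points does. Monotonicity can be dropped under (RCR), can be weakened precisely to (S) under (MF), and can be weakened precisely to the convexity of $\phi$ under (EB). For a matrix inequality, entrywise monotonicity is not sufficient.
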